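# Minimax Doubly Robust Estimation of Average Treatment Effects on the Treated: A Fourth-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the average treatment effect on the treated (ATT), a parametric propensity score model lowers the efficiency bound from $V_{\rm NP}$ to $V_{\rm SP}$, and a parametric outcome regression model lowers it to $V_{\rm OR}$. Locally efficient doubly robust estimators, including the calibrated estimators of Shu & Tan (2018), obtain neither reduction. We determine the local asymptotic minimax risk when at least one of the two models is correct. This risk is strictly below $V_{\rm NP}$ whenever both reductions are positive. If $V_{\rm OR}\le V_{\rm SP}$, it exceeds $V_{\rm SP}$ by an amount of exact order $(V_{\rm NP}-V_{\rm SP})^4/(V_{\rm NP}-V_{\rm OR})^3$, with sharp constant $\pi/4$ as the ratio of the reductions tends to zero. We construct estimators that come arbitrarily close to the minimax risk and retain double robustness, sample-boundedness, and the guarantee of intrinsic efficiency. We also obtain doubly robust confidence intervals whose length exceeds the semiparametric length only by a fourth-order term.

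**Key words and phrases.** Average treatment effect on the treated; Double robustness; Intrinsic efficiency; Local asymptotic minimaxity; Propensity score; Semiparametric estimation; Union model.

## 1 Introduction

Evaluating a program from observational data often amounts to estimating its average effect on the participants. Under unconfoundedness, this can be done through a propensity score (PS) model or an outcome regression (OR) model. Doubly robust estimators use both models and are consistent if either one is correct.

For the ATT, each model carries information about the parameter. In particular, the efficiency bound $V_{\rm SP}$ under a parametric PS model is usually smaller than the nonparametric bound $V_{\rm NP}$ (Hahn 1998; Chen et al. 2008). Shu & Tan (2018) showed that the two bounds lead to two augmented inverse probability weighted (AIPW) estimators, of which only the one attaining $V_{\rm NP}$ is in general doubly robust. Their main results, building on Tan (2010), give calibrated estimators that are doubly robust, attain $V_{\rm NP}$ when both models hold, and are intrinsically efficient. The last property means minimum variance within a class of AIPW estimators whenever the PS model holds. Their likelihood estimator is also sample-bounded.

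Later work improves performance under misspecification (e.g., Sant'Anna & Zhao 2020; Lyu & Liu 2023; Testa et al. 2025), but keeps $V_{\rm NP}$ as the target when both models hold. This suggests that double robustness costs the whole difference $V_{\rm NP}-V_{\rm SP}$. We have two aims: to find the actual cost in worst-case mean squared error, and to improve the calibrated estimators accordingly.

Three findings emerge. First, the local minimax risk over the union of the two models is determined by a problem with two normal means, one of which is known to be zero. It is smaller than $V_{\rm NP}$ unless one of the models is uninformative. The gain is uniform over neighborhoods in the union, so it is not superefficiency at a point.

Second, the cost obeys a fourth-power law. Let $r=(V_{\rm NP}-V_{\rm SP})/(V_{\rm NP}-V_{\rm OR})\le1$, and measure risk in excess of $V_{\rm SP}$ in units of $V_{\rm NP}-V_{\rm OR}$. Locally nonparametric efficient estimators have excess $r$. The smallest possible excess is $\{\pi/4+o(1)\}r^4$ as $r\to0$.

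Third, the improvement can be obtained by adding a correction of order $n^{-1/2}$ to a calibrated estimator, without losing its other properties. A correction attaining the constant $\pi/4$ is available in closed form.

## 2 Setup

We observe $n$ independent copies of $(Y,T,X)$, where $Y$ is an outcome, $T$ a binary treatment, and $X$ a Euclidean covariate vector. Write
$$R_t=1\{T=t\},\quad q=E(T),\quad e(X)=P(T=1\mid X).$$
Let $m_t(X)$ and $\sigma_t^2(X)$ be the mean and variance of $Y$ given $T=t$ and $X$. Sample averages are denoted by $\tilde E$.

Under unconfoundedness for controls and overlap, the mean among the treated of the potential outcome under $t$ is $\nu^t=E\{Tm_t(X)\}/q$. We consider
$$\theta=c_0\nu^0+c_1\nu^1,\qquad (c_0,c_1)\in\{(-1,1),(1,0),(0,1)\},$$
which covers the ATT and its two components. From now on, $t$ ranges over the values with $c_t\ne0$, and $\tau=\sum_t c_tm_t$.

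The working models are
$$m_t(X)=\Psi\{\alpha_t^{\top}g_t(X)\},\tag{1}$$
$$e(X)=\operatorname{expit}\{\gamma^{\top}f(X)\},\tag{2}$$
where $g_t$ and $f$ are known vectors including 1. Let $\mathcal M_{\rm OR}$ and $\mathcal M_{\rm PS}$ be the sets of laws satisfying (1) and (2) respectively, and let $\mathcal M$ be their union. Let $\hat m_t$ and $\hat e$ be the quasi-likelihood and maximum likelihood fits, and write $\dot m_t=\Psi'(\alpha_t^\top g_t)g_t$.

We use three estimators. The first is a *base estimator* $\tilde\theta$, which is doubly robust and locally nonparametric efficient. It can be the regression or likelihood estimator of Shu & Tan (2018, Propositions 5–6), or the doubly robust AIPW estimator.

The second is their locally semiparametric efficient estimator, which is consistent on $\mathcal M_{\rm PS}$:
$$\hat\theta_{\rm SP}=\tilde E\Big[\hat e\hat\tau+c_1T(Y-\hat m_1)+c_0\frac{(1-T)\hat e}{1-\hat e}(Y-\hat m_0)\Big]\Big/\tilde E(T).$$

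The third is the optimally weighted regression estimator, which is consistent on $\mathcal M_{\rm OR}$:
$$\hat\theta_{\rm OR}=\frac{\sum_tc_t\tilde E\{T\Psi(\check\alpha_t^\top g_t)\}}{\tilde E(T)},\qquad
\check\alpha_t=\hat\alpha_t+\Big\{\tilde E\frac{R_t\dot m_t\dot m_t^\top}{\hat\sigma_t^2}\Big\}^{-1}\tilde E\frac{R_t\dot m_t(Y-\hat m_t)}{\hat\sigma_t^2}.$$
Here $\dot m_t$ is evaluated at $\hat\alpha_t$. The variance estimator $\hat\sigma_t^2$ is computed from $o(n)$ observations set aside, and only needs to be consistent. We keep writing $n$ for the remaining sample size.

## 3 Semiparametric theory and minimax risk

Throughout this section, $P_0\in\mathcal M_{\rm PS}\cap\mathcal M_{\rm OR}$ satisfies conditions (C1)–(C2) of Appendix I.1. Under $P_0$, put
$$d=(\tau-\theta)/q,\qquad \omega_1=c_1/q,\qquad \omega_0=c_0e/\{q(1-e)\}.$$
Let $a(X)$ be the residual from the population least squares regression of $d$ on $f$ with weight $e(1-e)$. Define
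$$\eta_t=\{E(R_t\dot m_t\dot m_t^\top/\sigma_t^2)\}^{-1}E(R_t\omega_t\dot m_t),\qquad b_t=\omega_t-\eta_t^\top\dot m_t/\sigma_t^2,$$
and
$$\xi=(T-e)a,\qquad \zeta=\sum_tR_tb_t(Y-m_t),$$
$$\varphi_0=ed+(T-e)(d-a)+\sum_tR_t(\omega_t-b_t)(Y-m_t).$$
We first restate the known efficient influence functions in these terms.

**Proposition 1** (Chamberlain 1987; Hahn 1998; Chen et al. 2008). *The efficient influence functions for $\theta$ in the nonparametric model, in $\mathcal M_{\rm PS}$, and in $\mathcal M_{\rm OR}$ are respectively*
$$\varphi_{\rm NP}=\varphi_0+\xi+\zeta,\qquad \varphi_{\rm SP}=\varphi_0+\zeta,\qquad \varphi_{\rm OR}=\varphi_0+\xi.$$

The three components are uncorrelated, because $E\{e(1-e)af\}=0$ and $E(R_tb_t\dot m_t)=0$. Writing $A=\operatorname{var}\xi$, $B=\operatorname{var}\zeta$ and $C=\operatorname{var}\varphi_0$, we have
$$V_{\rm NP}=A+B+C,\qquad A=V_{\rm NP}-V_{\rm SP},\qquad B=V_{\rm NP}-V_{\rm OR}.$$

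To compare estimators, let $\mathcal N_\delta=\{P\in\mathcal M:|dP/dP_0-1|\le\delta\}$. Define the local maximum risk
$$\mathcal R(\hat\theta)=\sup_{M<\infty}\ \lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal N_\delta}E_P\big[M\wedge n\{\hat\theta-\theta(P)\}^2\big].\tag{3}$$
Either model may be wrong within $\mathcal N_\delta$, by an amount of order $n^{-1/2}$ or by much more. The base estimators have $\mathcal R(\tilde\theta)=V_{\rm NP}$.

The usual local asymptotic minimax theorem requires a convex tangent cone (van der Vaart 1998, Theorem 25.21), which $\mathcal M$ generally lacks. The relevant limit problem is instead as follows. Observe independent $U\sim N(u,A)$ and $W\sim N(w,B)$ with $uw=0$, and estimate $u+w$. Put
$$\rho_H(A,B)=\sup_{uw=0}E\{U+W-H(U,W)-u-w\}^2,\qquad \rho(A,B)=\inf_H\rho_H(A,B),\tag{4}$$
where the infimum is over all measurable $H$. Restricting to one axis gives $\rho\ge\max(A,B)$, and taking $H=0$ gives $\rho\le A+B$.

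**Proposition 2.** *The following results hold.*

*(i) The infimum of $\mathcal R(\hat\theta)$ over all estimator sequences is $V^*=C+\rho(A,B)$.*

*(ii) If $\hat\theta$ is asymptotically linear at $P_0$, then $\mathcal R(\hat\theta)\ge V_{\rm NP}$.*

Part (ii) expresses the familiar optimality of $V_{\rm NP}$ among regular doubly robust estimators (cf. Robins & Rotnitzky 2001). The next result, which is central to this article, evaluates the bound in part (i). Since $\rho$ is symmetric, we take $A\le B$.

**Proposition 3.** *Let $0<A\le B$ and $r=A/B$.*

*(i) For every $r$, $\rho(A,B)\le B+0.67A$.*

*(ii) As $r\to0$,*
$$\rho(A,B)=B\Big[1+\Big\{\frac\pi4+o(1)\Big\}r^4\Big].$$

*(iii) There are universal constants $0<K_-<K_+<\infty$ such that $K_-r^4\le\rho(A,B)/B-1\le K_+r^4$ for every $r\in(0,1]$.*

**Corollary 1.** *If $AB=0$, then $V^*=V_{\rm NP}$. Otherwise $\max(V_{\rm SP},V_{\rm OR})<V^*<V_{\rm NP}$. As $A/B\to0$,*
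$$V^*=V_{\rm SP}+\Big\{\frac\pi4+o(1)\Big\}\frac{(V_{\rm NP}-V_{\rm SP})^4}{(V_{\rm NP}-V_{\rm OR})^3}.$$
*As $B/A\to0$, the same formula holds with SP and OR interchanged.*

The case $A=0$ occurs, for instance, when (1) is linear and its regressors are included in $f$. The calibrated estimators are then already minimax. On the other hand, every positive value of $A/B$ can occur. Let $X_1=\pm1$ with equal probability, with propensity scores $0.8$ and $0.2$, and let $X_2$ be bounded and independent of $(X_1,T)$. Take $f=(1,X_1)^\top$, linear OR models with $g_t=(1,X_2)^\top$, and $\sigma_t^2=1$. For the ATT, $A=0.64\operatorname{var}\tau(X)$ and $B=4.5$.

## 4 Improved estimation

We first turn a function $H$ in (4) into an estimator of $\theta$, and then choose $H$. The construction does not depend on $P_0$.

### 4.1 Corrected estimators

A *correction* is a family $H(u,w;A,B)$ of bounded, uniformly continuous functions of $(u,w)$. We require it to be continuous in $(A,B)\in[0,\infty)^2$ for the supremum norm, and to vanish when $AB=0$.

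Let $\tilde\varphi,\hat\varphi_{\rm SP},\hat\varphi_{\rm OR}$ be the usual sandwich estimates of the influence functions of the three estimators in Section 2. Define
$$\hat U=\sqrt n(\tilde\theta-\hat\theta_{\rm SP}),\qquad \hat A=\tilde E(\tilde\varphi-\hat\varphi_{\rm SP})^2,$$
$$\hat W=\sqrt n(\tilde\theta-\hat\theta_{\rm OR}),\qquad \hat B=\tilde E(\tilde\varphi-\hat\varphi_{\rm OR})^2.$$
The basic step is to subtract $n^{-1/2}H(\hat U,\hat W;\hat A,\hat B)$ from $\tilde\theta$.

The covariance structure behind (4) can fail when one model is plainly wrong. To protect intrinsic efficiency in that case, we use cumulative residual statistics (Stute 1997):
$$D_{\rm PS}=\sup_x\big|\tilde E[(T-\hat e)1\{X\le x\}]\big|,\qquad D_{\rm OR}=\max_t\sup_x\big|\tilde E[R_t(Y-\hat m_t)1\{X\le x\}]\big|.$$
For $j={\rm PS},{\rm OR}$, put $k_j=\min\{1,(n^{1/4}D_j-1)_+\}$. For $j={\rm SP},{\rm OR}$, let $\hat s_j$ minimize $\tilde E\{(1-s)\tilde\varphi+s\hat\varphi_j\}^2$ over $s\in[0,1]$.

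The corrected estimator $\hat\theta_H$ is
$$\tilde\theta-\frac{(1-k_{\rm PS})(1-k_{\rm OR})H(\hat U,\hat W;\hat A,\hat B)+k_{\rm OR}(1-k_{\rm PS})\hat s_{\rm SP}\hat U+k_{\rm PS}(1-k_{\rm OR})\hat s_{\rm OR}\hat W}{\sqrt n},\tag{5}$$
projected onto the interval $\sum_tc_t[\min_{T_i=t}Y_i,\max_{T_i=t}Y_i]$.

**Proposition 4.** *Let $H$ be a correction, and let $P_0\in\mathcal M$ satisfy conditions (C1)–(C4) of Appendix I.1. The estimator $\hat\theta_H$ has the following properties.*

*(i) It is sample-bounded and doubly robust: $\hat\theta_H-\theta=O_p(n^{-1/2})$.*

*(ii) If exactly one of the models holds, it is asymptotically normal and unbiased, with variance no larger than that of $\tilde\theta$.*

*(iii) If both models hold, then $\mathcal R(\hat\theta_H)\le C+\rho_H(A,B)$.*

### 4.2 Choice of the correction

The bound in Proposition 3(i) is achieved by
$$H(u,w)=\operatorname{clip}(u)+\operatorname{clip}(w),\tag{6}$$
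where clipping is at $\pm\frac12\sqrt{\min(A,B)}$. This applies a limited translation rule (Efron & Morris 1971) to each coordinate. To reach the fourth power, we let the coordinates interact.

Let $0<A\le B$ and $Z\sim N(0,1)$. Take $\beta>0$ and a function $\ell$ that is odd, bounded, Lipschitz, nondecreasing, and concave on $[0,\infty)$. Define
$$S=1+\ell^2-2\ell',\quad S_0=ES(Z),\quad S_1=\sup S,\quad \psi=\beta(S-S_0),\quad v=E\psi^2(Z),$$
$$\kappa(y)=2\sqrt2\,y\exp(-y^2/2),\qquad p(y)=\frac v2\int_0^y\kappa^2.$$
With $z=u/\sqrt A$ and $y=w/\sqrt B$, set
$$H(u,w)=\sqrt A\,\ell(z)+\sqrt B\,\{\psi(z)\kappa(y)+p(y)\}.\tag{7}$$
When $B<A$, interchange the two coordinates.

**Proposition 5.** *Let $r=A/B\in(0,1]$ and let $H$ be given by (7).*

*(i) If $r\le2\beta(1-2v-1.54\beta S_1)$, then $\rho_H(A,B)\le B(1+rS_0+\pi v^2)$.*

*(ii) Take*
$$\ell'(z)=\min\{1,(\lambda+1-|z|)_+\},\quad \lambda=\sqrt{8\log(1/r)},\quad \beta=r(1+\sqrt r)/2.$$
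*Then the condition in (i) holds for small $r$, and $\rho_H(A,B)\le B[1+\{\pi/4+o(1)\}r^4]$.*

The three terms of (7) explain the exponent. The first moves $\tilde\theta$ to $\hat\theta_{\rm SP}$ unless the two differ markedly. Under a slightly wrong PS model, this creates a squared bias of order $r$. But the OR model must then be right, so the second term recovers the loss by shrinking $W$ toward zero, in proportion to a centered unbiased estimate of that loss (Stein 1981). Under a right PS model, the second term has mean zero and only adds variance of order $r^2$, concentrated near $w=0$. The third term cancels that variance exactly, at a cost of order $r^4$.

Part (i) is already effective at moderate ratios. For $r=\beta=0.1$ and $\ell$ equal to clipping at $\pm1.4$, we have $S_0<0.059$, $S_1=2.96$ and $v<0.0185$. Hence $V^*\le V_{\rm SP}+0.07(V_{\rm NP}-V_{\rm SP})$.

Since $\rho_H$ is convex in $H$, we can interpolate continuously in $r$ between the choice in Proposition 5(ii), for small $r$, and (6), for larger $r$. This gives a closed-form correction that meets the upper bounds in Proposition 3(i)–(ii). The minimax value itself can be approached at all ratios simultaneously.

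**Proposition 6.** *For every $\epsilon>0$, there is a correction $H$ such that $\rho_H(A,B)\le\rho(A,B)+\epsilon\min(A,B)$ for all $A,B\ge0$.*

Propositions 3, 4 and 6 together give the following improvement of Propositions 5–6 of Shu & Tan (2018).

**Corollary 2.** *Let $\tilde\theta$ be their regression or likelihood estimator, and take $H$ from Proposition 6 with $\epsilon<0.33$. Under (C1)–(C4), the following results hold.*

*(i) $\hat\theta_H$ is doubly robust and sample-bounded.*

*(ii) At every law in $\mathcal M$, its asymptotic mean squared error, with truncation as in (3), is at most the asymptotic variance of $\tilde\theta$. Under model (2), it is therefore at least as accurate as every estimator in their intrinsic efficiency class.*

*(iii) At every law satisfying both models,*
$$V^*\le\mathcal R(\hat\theta_H)\le V^*+\epsilon\min(A,B).$$
*If $AB>0$, the right side is strictly smaller than $\mathcal R(\tilde\theta)=V_{\rm NP}$.*

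## 5 Extensions and comparisons

The corrected estimators are generally not asymptotically normal when both models hold. Nevertheless, a variant of (7) yields valid confidence intervals. A *local sequence* at $P_0$ is a sequence $P_n\in\mathcal N_{\delta_n}$ with $\delta_n\to0$. Let $\hat V_{\rm SP}=\tilde E\hat\varphi_{\rm SP}^2$.

**Proposition 7.** *Fix $z>0$ and a compact interval $J\subset(0,\infty)$. There are a correction $H$ and constants $K,r_1>0$ with the following property. Suppose that $P_0$ satisfies both models and (C1)–(C4), with $B>0$, $C/B\in J$ and $A/B\le r_1$. Then the interval*
$$\hat\theta_H\pm\{z+K(\hat A/\hat B)^4\}\sqrt{\hat V_{\rm SP}/n}$$
*has asymptotic coverage at least $2\Phi(z)-1$ along every local sequence.*

An analyst who trusts the PS model would use the half-length $z\sqrt{V_{\rm SP}/n}$. The doubly robust Wald interval is longer by a relative amount of order $r$. The interval above is longer by a relative amount of order $r^4$.

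We now compare our results with related work.

(i) The doubly robust estimators of Graham et al. (2016), Zhao & Percival (2017), Sant'Anna & Zhao (2020), and Lyu & Liu (2023) are asymptotically linear. By Proposition 2(ii), no such estimator has local maximum risk below $V_{\rm NP}$. Lyu & Liu reduce variance under a wrong PS model, and agree to first order with the standard doubly robust estimator when both models hold.

(ii) Testa et al. (2025) also combine three estimators nonlinearly. They clip a doubly robust estimator to a range set by the regression and weighting estimators, for safety when both models fail. Their efficiency theorem gives equivalence to the standard estimator. Liu et al. (2026) study asymptotic inadmissibility of double machine learning estimators in structure-agnostic models, a different setting from the union considered here.

(iii) Trading bias for variance through a normal limit problem follows Bickel (1983, 1984) and Armstrong et al. (2023). Their models are nested, so the unrestricted scalar estimator is minimax and any gain raises the maximum risk. In a union model, the failure of one restriction implies the other, which permits a uniform gain. Cai & Low (2004) obtained minimax rates for linear functionals over finite unions of convex sets. To our knowledge, the correction (7) and the expansion in Proposition 3 are new.

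(iv) Our lower bound starts from the diffuse-prior argument of Blyth (1951) and Brown (1971). The final squaring, from $r^2$ to $r^4$, parallels the weak-coupling law for one-dimensional Schrödinger operators (Simon 1976).

## 6 Conclusion

We have identified the local minimax risk for doubly robust estimation of the ATT. Its excess over the larger of the two single-model bounds is of fourth order in the ratio of the efficiency gains, with a sharp constant. The calibrated estimators can be corrected to approach this risk while keeping their other guarantees.

The results have some limits. Our boundedness and moment conditions are stronger than those of Shu & Tan (2018). At a fixed ratio, we characterize $\rho$ without a closed form and attain it within an arbitrary tolerance. We do not prove a matching lower bound for interval length, and we have not studied finite-sample performance.

---

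# Supplementary Material

## I Technical details

### I.1 Preparation

Local sequences are defined as in Section 5, now at any $P_0\in\mathcal M$. We use the following conditions at $P_0$.

**(C1)** The vectors $f$ and $g_t$ are bounded, and $E(ff^\top)$ and $E(R_tg_tg_t^\top)$ are nonsingular. The function $\Psi$ is twice continuously differentiable with $\Psi'>0$. Moreover, $q>0$ and $e(X)$ is bounded away from 1.

**(C2)** $E(Y^4\mid T,X)$ is bounded, and $\sigma_t^2(X)$ lies in a known compact subinterval of $(0,\infty)$.

**(C3)** The estimate $\hat\sigma_t^2$ lies in that interval. Along every local sequence, $\int R_t(\hat\sigma_t^2-\sigma_t^2)^2dP_0\to0$ in probability.

**(C4)** The three estimators and all their fitted coefficients form a root $\hat\vartheta$ of stacked equations $\tilde EF(\vartheta,\hat\sigma)=0$, where $\hat\sigma$ enters only the equations for $\check\alpha_t$. This root converges to a population root $\vartheta_0$ along every local sequence. Near $\vartheta_0$, $F$ is continuously differentiable, and $F$ and $\partial F/\partial\vartheta$ have a square-integrable envelope. The expected Jacobian at $(\vartheta_0,\sigma)$ is nonsingular.

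The defining properties of a base estimator are understood in terms of these equations. Its coordinate of the population root equals $\theta(P)$ for $P\in\mathcal M$, and its influence function is $\varphi_{\rm NP}$ when both models hold. Shu & Tan (2018, Propositions 2 and 4–6) establish these properties for the AIPW and calibrated estimators. They also show that $\hat\theta_{\rm SP}$ has influence function $\varphi_{\rm SP}$ when both models hold. Expanding $\check\alpha_t$ shows that $\hat\theta_{\rm OR}$ then has influence function
$$Td+\sum_tR_t\eta_t^\top\dot m_t(Y-m_t)/\sigma_t^2=\varphi_{\rm OR}.$$
By iterated expectations, the population values of $\hat\theta_{\rm SP}$ and $\hat\theta_{\rm OR}$ equal $\theta(P)$ on $\mathcal M_{\rm PS}$ and $\mathcal M_{\rm OR}$ respectively.

Condition (C3) requires no smoothness. Estimate the first two conditional moments by histograms on shrinking cubes that exhaust the covariate space, and clip the resulting variance. The sampling error vanishes if the number of cubes is of smaller order than the number of observations set aside. Cell moments under $P_n$ and $P_0$ differ uniformly by $O(\delta_n)$, and the approximation error under $P_0$ vanishes in $L^2$.

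Under both models, (C4) follows from (C1)–(C3) for the AIPW base estimator, with $\hat\alpha_t$ solving $\tilde E\{R_tg_t(Y-\hat m_t)\}=0$. Indeed, each fitting step is linear or a strictly concave maximization, and the Jacobian is block triangular with nonsingular diagonal blocks.

**Lemma 1.** *Assume (C1), (C2) and (C4). Let $P_n$ be a local sequence, and let $\sigma_n$ be deterministic functions converging as in (C3). There are roots $\vartheta_n\to\vartheta_0$ of $E_{P_n}F(\vartheta,\sigma_n)=0$ such that $\sqrt n(\hat\vartheta-\vartheta_n)$ has the same centered normal limit as under $P_0$. The sandwich estimate of its covariance is consistent.*

**Proof.** For any integrable $h$, $|E_{P_n}h-E_{P_0}h|\le\delta_nE_{P_0}|h|$. With dominated convergence, this shows that the population equations and their derivatives converge uniformly near $\vartheta_0$. Nonsingularity of the limiting Jacobian $\Lambda$ gives the roots $\vartheta_n$.

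Since $P_n\le2P_0$ eventually, the bracketing law of large numbers applies along $P_n$ to $\partial F/\partial\vartheta$ and $FF^\top$. This gives consistency of the sandwich estimate and
$$\sqrt n(\hat\vartheta-\vartheta_n)=-\{\Lambda^{-1}+o_p(1)\}\sqrt n\,\tilde EF(\vartheta_n,\sigma_n).$$
The summands are centered under $P_n$ and converge in $L^2(P_0)$, so the Lindeberg theorem applies. $\square$

We treat the normal problem first. The function $\rho$ is homogeneous of degree one. It is nondecreasing in each argument, because one can add independent noise and then average over it by Jensen's inequality. These two properties imply continuity on $(0,\infty)^2$.

In Appendices I.2 and I.3, we take $B=1$, $A=r$, $U=\sqrt rZ$ and $u=\sqrt r s$. We write $E_{s,w}$ for expectation under independent $Z\sim N(s,1)$ and $W\sim N(w,1)$, and $\phi$ for the standard normal density.

### I.2 Proof of Proposition 5

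The estimate of $u+w$ is
$$\sqrt r\{Z-\ell(Z)\}-\psi(Z)\kappa(W)+\{W-p(W)\}.$$
Stein's identity gives $E_s\{Z-\ell(Z)-s\}^2=E_sS(Z)$. For standard normal $W$, direct integration gives
$$E(W\kappa)=1,\quad E\kappa^2=8/3^{3/2}<1.54,\quad E|\kappa|=2/\sqrt\pi,\quad \int\kappa^2=4\sqrt\pi.$$
Thus $\sup|p|=\sqrt\pi\,v$ and $0\le E(\kappa p)\le2v$.

First, let $s=0$. The variable $Z-\ell(Z)$ is odd in $Z$, and $\psi(Z)$ is even with mean zero. The three terms of the error are therefore orthogonal. By Stein's identity and $2p'=v\kappa^2$, the risk is
$$rS_0+vE_w\kappa^2+1+E_w(p^2-2p')=1+rS_0+E_wp^2\le1+rS_0+\pi v^2.\tag{S1}$$

Second, let $w=0$. Since $\kappa$ and $p$ are odd, the risk is
$$rE_sS+E(W-p)^2-2(E_s\psi)\{1-E(\kappa p)\}+(E_s\psi^2)E\kappa^2.\tag{S2}$$
The assumptions on $\ell$ make $\psi$ nondecreasing in $|z|$. Also, $|Z|$ is stochastically larger under mean $s$ than under mean 0. A monotone coupling therefore gives
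$$E_s\psi\ge0,\qquad E_s\psi^2-E_0\psi^2\le2(\sup\psi)E_s\psi\le2\beta S_1E_s\psi.\tag{S3}$$
Hence (S2) exceeds its value at $s=0$ by at most
$$(E_s\psi)\{r/\beta-2+4v+3.08\beta S_1\}\le0.$$
The value at $s=0$ is covered by (S1). This proves (i).

For (ii), we have
$$S_0=E_0\{Z-\ell(Z)\}^2\le E_0(|Z|-\lambda)_+^2\le\exp(-\lambda^2/2)=r^4,$$
and $S_1=O\{\log(1/r)\}$. Moreover, $S(z)\to z^2-1$ and $|S(z)|\le1+z^2$. Thus $\operatorname{var}_0S(Z)\to2$, and $v=\{1/2+o(1)\}r^2$. The right side of the condition in (i) is $r(1+\sqrt r)[1-O\{r\log(1/r)\}]$, which exceeds $r$ for small $r$. Finally, $rS_0+\pi v^2=\{\pi/4+o(1)\}r^4$. $\square$

### I.3 Proof of Proposition 3

First, we prove (i) using (6). The function $\varsigma(x)=E_0(|Z|-x)_+^2$ is convex, with $\varsigma(0)=1$ and
$$\varsigma(1/2)=2.5\,\Phi(-1/2)-\phi(1/2)<0.42.$$
The risks of the two coordinates add, because the error in a coordinate with mean zero is symmetric. By Stein's identity, each coordinate has risk at most its variance plus $r/4$. For $u=0$, the total is therefore at most $r\varsigma(1/2)+1+r/4$. For $w=0$, convexity and $\sqrt r\ge r$ bound it by
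$$r+r/4+\varsigma(\sqrt r/2)\le r+r/4+1-r\{1-\varsigma(1/2)\}.$$
Both bounds are less than $1+0.67r$.

Second, we prove the lower bound in (ii), the upper bound being Proposition 5(ii). Let $K>0$. Suppose that, along a sequence $r\to0$, estimates $W+\chi_r(Z,W)$ have maximum risk at most $1+\Delta$, where $\Delta=Kr^4$. It suffices to show that $K\ge\pi/4$.

*Step 1: an integral bound.* On the axis $s=0$,
$$E_{0,w}\{\chi_r^2+2(W-w)\chi_r\}\le\Delta\quad\text{for all }w.\tag{S4}$$
Let $\mu$ be the convolution of $\exp(-\sqrt\Delta|w|)$ with $\phi$. Then
$$\int\mu=2/\sqrt\Delta,\qquad |\mu'|\le\sqrt\Delta\,\mu,\qquad \exp\{-\sqrt\Delta(|y|+1)\}\le\mu(y)\le1.$$
Integrate (S4) against $\exp(-\sqrt\Delta|w|)\,dw$. Fubini's theorem applies because the risk bound makes $E_{0,w}\chi_r^2$ bounded in $w$. We obtain
$$\iint\{\mu(y)\chi_r^2-2\mu'(y)\chi_r\}\,\phi(z)\,dz\,dy\le2\sqrt\Delta.$$
Adding $\int\mu'^2/\mu\le2\sqrt\Delta$ gives
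$$\iint\mu(y)\{\chi_r-\mu'/\mu\}^2\phi(z)\,dz\,dy\le4\sqrt K\,r^2.\tag{S5}$$

*Step 2: a weak limit.* The ratio $\phi/\mu$ is uniformly bounded, and $\sup|\mu'/\mu|=O(r^2)$. By (S5), $\chi_r/r$ is bounded in $L^2(\phi\otimes\phi)$. Pass to a subsequence with weak limit $\chi$. Since $\mu\to1$ locally uniformly, weak lower semicontinuity on strips $|y|\le M$, followed by $M\to\infty$, gives
$$\iint\chi^2(z,y)\,\phi(z)\,dz\,dy\le4\sqrt K.\tag{S6}$$
Normal likelihood ratios have moments of all orders. Hence $E_{s,w}(\chi_r/r)$ and $E_{s,w}(W\chi_r/r)$ converge to the corresponding quantities for $\chi$, at each fixed $(s,w)$.

*Step 3: the axis $s=0$.* Put $\bar\chi(w)=E_{0,w}\chi$. Drop $\chi_r^2$ from (S4), divide by $r$, and take limits. This gives
$$\bar\chi'(w)=E_{0,w}\{(W-w)\chi\}\le0.$$
By (S6) and Jensen's inequality, $\bar\chi\in L^2(\mathbb R)$. A monotone square-integrable function on $\mathbb R$ is zero. In particular, $E_{0,0}(W\chi)=\bar\chi'(0)=0$.

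*Step 4: the axis $w=0$.* Here the risk bound implies
$$2E_{s,0}(W\chi_r)+rs^2-2\sqrt r\,sE_{s,0}\chi_r\le Kr^4.$$
Dividing by $r$ and taking limits yields $-2E_{s,0}(W\chi)-s^2\ge0$ for every $s$. The left side is smooth in $s$ and vanishes at zero by Step 3. Its second derivative at zero is thus nonnegative, that is,
$$-E_{0,0}\{(Z^2-1)W\chi\}\ge1.$$
By the Cauchy–Schwarz inequality and (S6),
$$1\le E_0(Z^2-1)^2\cdot\int y^2\phi^2(y)\,dy\cdot4\sqrt K=2\cdot\frac1{4\sqrt\pi}\cdot4\sqrt K.$$
Therefore $K\ge\pi/4$.

Finally, (iii) follows from (ii) for small $r$. For the remaining $r$, it follows from monotonicity of $\rho(r,1)$ and part (i). $\square$

### I.4 Proof of Proposition 6

We first show that there is $K=K(\epsilon)$ such that each $(A,B)\in(0,\infty)^2$ admits a bounded, uniformly continuous $H$ with
$$\rho_H(A,B)<\rho(A,B)+\epsilon\min(A,B),\qquad \sup|H|<K(AB)^{1/4}.\tag{S7}$$
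Assume $A\le B$. If $r\le r_0(\epsilon)$ is small enough, use Proposition 5(ii), for which $\sup|H|=O[\{Br\log(1/r)\}^{1/2}]$.

If $r>r_0$, take a measurable $H$ with $\rho_H<\rho+\epsilon A/3$, and clip it at $\pm K'\sqrt{A+B}$. Write $N=U+W-u-w$, so that the error is $N-H$. When $|N|\le K'\sqrt{A+B}$, clipping does not increase $|N-H|$. Otherwise the new error is at most $2|N|$. The risk therefore increases by at most
$$4(A+B)E_0[Z^21\{|Z|>K'\}].$$
This is below $\epsilon A/3$ for some $K'$ depending only on $\epsilon$ and $r_0$.

For a fixed bounded $H$, $\rho_H$ is continuous on $(0,\infty)^2$. This holds because the normal density of the noise, weighted by $1+N^2$, is continuous in $L^1$ as a function of $(A,B)$. Convolving $H$ with $N(0,\delta I)$ makes it Lipschitz. By Jensen's inequality, the result has maximum risk at most $\rho_H(A+\delta,B+\delta)$. Taking $\delta$ small proves (S7).

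By continuity, each chosen $H$ satisfies (S7) on a neighborhood of its $(A,B)$. Combine these functions using a locally finite continuous partition of unity on $(0,\infty)^2$. Convexity preserves both inequalities. The second inequality shows that the family extends continuously by zero to $AB=0$, where $\rho_H=A+B=\rho$. $\square$

### I.5 Proof of Proposition 4

Condition on the observations set aside. By (C3), it suffices to treat deterministic sequences $\sigma_n$ as in Lemma 1. Let $P_n$ be a local sequence. Passing to subsequences, we may assume that it lies in one of the two models.

First, we examine the weights in (5). Orthants form a VC class, the residuals have bounded second moments, and the fitted functions are locally Lipschitz in their coefficients. Hence $D_j=D_{j,n}+O_p(n^{-1/2})$, where $D_{j,n}$ is the population version under $P_n$ at $\vartheta_n$. It follows that each $k_j$ differs from a deterministic sequence by $o_p(1)$.

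If model $j$ holds along the sequence, then $D_{j,n}=0$, and $k_j=0$ with probability tending to one. If $P_n=P_0$ and model $j$ fails, then $D_{j,n}$ is a positive constant, since orthants determine finite signed measures. In that case $k_j=1$ with probability tending to one.

Second, these facts and Lemma 1 show that (5) equals $\theta(P_n)+O_p(n^{-1/2})$. Positive conditional variances and overlap place $\nu^t$ in the interior of the convex hull of the support of $Y$ given $T=t$. The final projection is therefore inactive with probability tending to one. This proves (i).

Third, suppose that only the PS model holds at $P_0$. With probability tending to one,
$$\hat\theta_H=(1-\hat s_{\rm SP})\tilde\theta+\hat s_{\rm SP}\hat\theta_{\rm SP}.$$
If the two influence functions coincide, the weight is asymptotically irrelevant. Otherwise it converges to the minimizer of the asymptotic variance over $[0,1]$, an interval containing 0. The OR case is the same. This proves (ii).

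Finally, suppose that both models hold at $P_0$. By Lemma 1, $(\hat A,\hat B)\to(A,B)$ in probability, and there are constants $u_n,w_n$ such that
$$\big(\sqrt n\{\tilde\theta-\theta(P_n)\},\ \hat U-u_n,\ \hat W-w_n\big)\Rightarrow(G+N_1+N_2,\ N_1,\ N_2).$$
Here $G,N_1,N_2$ are independent centered normal variables with variances $C,A,B$.

If $P_n\in\mathcal M_{\rm PS}$, then $u_n=0$. Also $\hat s_{\rm SP}\hat U=\hat U+o_p(1)$, because $\hat s_{\rm SP}\to1$ when $A>0$ and $\hat U=o_p(1)$ when $A=0$. The symmetric statements hold if $P_n\in\mathcal M_{\rm OR}$.

The translates of $H(\cdot,\cdot;A,B)$ are bounded and equicontinuous. Consequently, even for unbounded $u_n$ or $w_n$, the bounded Lipschitz distance between the law of $\sqrt n\{\hat\theta_H-\theta(P_n)\}$ and that of
$$G+(1-k_n)\{N_1+N_2-H(u_n+N_1,w_n+N_2)\}+k_nN_*\tag{S8}$$
tends to zero. Here $k_n\in[0,1]$ is deterministic, and $N_*$ is $N_2$ in the PS case and $N_1$ in the OR case.

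By convexity, (S8) has second moment at most $C+\max(\rho_H,A,B)=C+\rho_H$. The truncated loss in (3) is bounded and Lipschitz. For each $M$, a diagonal choice gives a local sequence along which the inner limits in (3) are approached. This proves (iii). $\square$

### I.6 Proof of Proposition 2

The upper bound in (i) follows from Propositions 4 and 6, with the AIPW base estimator. We now prove the lower bound.

First, we construct submodels. Let $\varepsilon=Y-m_T(X)$, and let $\bar\varepsilon_n$ be $\varepsilon$ clipped at $\pm n^{1/4}$. Put
$$\varepsilon_n=\frac{\bar\varepsilon_n-E(\bar\varepsilon_n\mid T,X)}{E(\varepsilon\bar\varepsilon_n\mid T,X)}.$$
By (C2), the denominator converges uniformly to $\sigma_T^2$. Thus $\varepsilon_n\to\varepsilon/\sigma_T^2$ in $L^2$ and $\sup|\varepsilon_n|=O(n^{1/4})$. Moreover, $E(\varepsilon_n\mid T,X)=0$ and $E(Y\varepsilon_n\mid T,X)=1$.

For $h=(h_0,h_1,h_2)$, write $\bar h=h/\sqrt n$. Define $P_{n,h}$ from $P_0$ as follows.

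- Multiply the density of $X$ by $1+\bar h_0ed$.
- Add $\bar h_0(d-a)+\bar h_1a$ to $\operatorname{logit}e$.
- Multiply the density of $Y$ given $T=t$ and $X$ by $1+\varepsilon_n(m_{t,h}-m_t)$, where
$$m_{t,h}=\Psi\{(\alpha_t+\bar h_0\eta_t)^\top g_t\}+\bar h_2\sigma_t^2b_t.$$

For large $n$, this is a probability law with outcome regressions exactly $m_{t,h}$. It belongs to $\mathcal M_{\rm PS}$ if $h_1=0$, because $d-a$ is linear in $f$. It belongs to $\mathcal M_{\rm OR}$ if $h_2=0$. Its density relative to $P_0$ tends uniformly to 1, and
$$\sqrt n(dP_{n,h}/dP_0-1)\to h_0\varphi_0+h_1\xi+h_2\zeta\quad\text{in }L^2(P_0).$$
Differentiating $\theta=E(e\tau)/E(e)$ gives
$$\sqrt n\{\theta(P_{n,h})-\theta(P_0)\}\to Ch_0+Ah_1+Bh_2.$$
The submodel is therefore locally asymptotically normal. Its limit consists of independent observations $N(Ch_0,C)$, $N(Ah_1,A)$ and $N(Bh_2,B)$, with $h_1h_2=0$. The target is the sum of the three means.

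Second, $\rho(A,B)$ equals the supremum $\rho'$ of the Bayes risks in (4) over finitely supported priors. If $AB=0$, this is the classical result for one normal mean. Otherwise, fix $\epsilon>0$ and a finite parameter set containing the origin. By the minimax theorem for finite parameter sets, some rule has risk at most $\rho'+\epsilon$ on that set. Such rules form a closed, bounded, convex subset of $L^2$ under the law at the origin, and this subset is weakly compact. The finite intersection property gives one rule with that bound everywhere. Hence $\rho\le\rho'$, and the reverse inequality is immediate.

Third, choose independent finitely supported priors for $h_0$ and $(h_1,h_2)$ whose Bayes risks are within $\epsilon$ of $C$ and $\rho$. Posterior variances add, so the limiting Bayes risk for the sum is at least $C+\rho-2\epsilon$. The Bayes risks in the experiments $P_{n,h}^n$ converge to this value, because the finitely many likelihood ratios converge jointly and are uniformly integrable.

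Any estimator can be projected onto the convex hull of the finitely many targets without increasing its loss. After this projection, truncation at a large fixed $M$ has no effect. Each $P_{n,h}$ in the support eventually lies in every $\mathcal N_\delta$. Thus $\mathcal R(\hat\theta)\ge C+\rho-2\epsilon$, which proves (i).

For (ii), let $\varphi$ be the influence function. By Le Cam's third lemma, the normalized error under $P_{n,h}$ is asymptotically normal, with variance $\operatorname{var}\varphi$ and mean
$$E\{(\varphi-\varphi_{\rm NP})(h_0\varphi_0+h_1\xi+h_2\zeta)\}.$$
If $\mathcal R(\hat\theta)<\infty$, this mean must vanish on each coordinate axis. Then $\varphi-\varphi_{\rm NP}$ is orthogonal to $\varphi_{\rm NP}$, and $\mathcal R(\hat\theta)\ge\operatorname{var}\varphi\ge V_{\rm NP}$. $\square$

### I.7 Proof of Proposition 7

Scale so that $B=1$. The laws in (S8) have uniformly bounded densities, because $C>0$. The estimated half-length, multiplied by $\sqrt n$, converges in probability. It therefore suffices to bound noncoverage for (S8). If $A=0$, that law is centered normal with variance at most $V_{\rm SP}$, and the claim follows. Assume now that $r=A>0$.

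For $z'\in[z,z+1]$, put $L(x)=P(|G+x|>z'\sqrt{1+C})$. This function is even, has $L'(x)>0$ for $x>0$, and satisfies $|L''|\le2M$ for a constant $M$. All constants below are uniform in $z'$ and $C\in J$.

Use (7) with $\ell$ as in Proposition 5(ii), but with $\beta=K_1r$ and $p(y)=K_2v\arctan y$. Multiplying by a continuous weight in $A/B$, equal to 1 on $[0,r_1]$ and 0 beyond $2r_1$, makes this a correction. In the notation of Appendix I.2, let $N=W-w$ and
$$\Gamma=\sqrt r\{Z-\ell(Z)-s\}-\psi(Z)\kappa(W)-p(W).$$
Then $E\Gamma^2\to0$ uniformly in $(s,w)$ as $r\to0$. Write $k$ for the weight in (S8). When $k=0$, noncoverage is
$$EL(N+\Gamma)\le EL(N)+Q,\qquad Q=E\{L'(N)\Gamma\}+M\,E\Gamma^2.$$

First, let $s=0$. Since $EL'(N)=0$,
$$E\{L'(N)p(w+N)\}=E[L'(N)\{p(w+N)-p(w)\}]\ge cK_2v/(1+w^2)$$
for some $c>0$. To see this, note that the second integrand is nonnegative and restrict to $N\in[1/2,1]$. Also, $E\kappa^2(w+N)$ is at most a constant times $1/(1+w^2)$. For $K_2$ large, the orthogonality used in (S1) therefore gives
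$$Q\le M(rS_0+\sup p^2)\le K'r^4.$$

Second, let $w=0$. By (S3), $Q$ exceeds its value at $s=0$ by at most
$$(E_s\psi)\big[-E\{L'(N)\kappa(N)\}+M/K_1+o(1)\big].$$
The expectation $E\{L'(N)\kappa(N)\}$ is bounded away from zero. The display is thus nonpositive for $K_1$ large and $r$ small. Hence $Q\le K'r^4$ on both axes.

Third, let $k\in[0,1]$ be arbitrary. In the PS case, $\Gamma$ is replaced by $(1-k)\Gamma$, and the Taylor bound is at most $EL(N)+(1-k)Q$. In the OR case, the error apart from $G$ is
$$(1-k)N+(1-k)\Gamma+k\sqrt r(Z-s).$$
Expand $L$ about $(1-k)N$. The linear and quadratic terms of the bound differ from $Q$ by at most $k\cdot o(1)$, uniformly in $s$. The leading term satisfies
$$EL\{(1-k)N\}=2\Phi\Big[-z'\sqrt{\frac{1+C}{(1-k)^2+C}}\Big]\le EL(N)-c'k$$
for some $c'>0$. For small $r$, the bound at $k=0$ thus applies to every $k$.

In all cases, noncoverage is at most $2\Phi(-z')+K'r^4$. Take $K=K'/\{2\phi(z+1)\}$ and $z'=z+Kr^4$. Choose $r_1$ small enough that the preceding bounds hold and $Kr_1^4\le1$. Noncoverage is then at most $2\Phi(-z)$. $\square$
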